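# Subspace Pairwise Perturbation: $T$ Sweeps of Alternating Least Squares from $\tilde O(T^{3/4})$ Tensor Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise perturbation method of Ma and Solomonik sets up the subproblems of CP-ALS and Tucker-ALS cheaply, with error $O(\epsilon^2)$ while the factors remain within $\epsilon$ of a stored point. We replace that point by small subspaces and obtain any prescribed error $\delta$, for every tensor. When the individual subproblems are well conditioned, $T$ sweeps require only $O(T^{3/4}\log^2(T/\delta))$ contractions with the input tensor. This bound is independent of the tensor dimensions and assumes neither convergence nor a small residual. In an $\epsilon$-neighborhood, the error $\epsilon^2$ improves to $\epsilon^q$ for any fixed $q$, with $O(\log^2(1/\epsilon))$ contractions per $1/\epsilon$ sweeps. We also prove that the exponent $3/4$ is optimal for deterministic methods that evaluate the subproblems along a given run by tensor-vector products.

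## 1. Introduction

Alternating least squares (ALS) is the standard method for computing CP and Tucker decompositions. For an order $N$ tensor with dimensions $s$ and rank $R$, setting up the subproblems of one sweep costs $O(s^NR)$. Dimension trees [3] and their multi-sweep version [2] reduce the constant, but still contract the input tensor $\Theta(T)$ times in $T$ sweeps.

Ma and Solomonik [1] introduced *pairwise perturbation* (PP), which expands the subproblems around stored factors. An approximate sweep is set up in $O(s^2R+sR^2)$ operations for CP and $O(s^2R^{N-1})$ for Tucker. If the factors have moved by $\epsilon$, the error is of order $\epsilon^2$. For CP they prove absolute bounds, whose leading term can be made proportional to the residual [1, Theorems 4.1 and 4.3]. For Tucker they prove a relative error of $O(\epsilon^2)$ when the residual is small, and of $O(\epsilon^2(s/R)^{N/2})$ after HOSVD initialization [1, Theorems 4.6 and 4.9]. In general these bounds certify an error $\delta$ only within distance about $\sqrt\delta$ of the stored factors. They give no saving while single ALS steps are longer than that.

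Later work has taken other directions. Sampling methods [4, 5] solve each subproblem without reading the whole tensor, at a cost polynomial in the inverse accuracy. Newton's method for CP [6] uses the same pairwise intermediates as PP, but replaces ALS by a different iteration. To our knowledge, no earlier method performs $T$ ALS sweeps to high accuracy with a dimension-independent bound of $o(T)$ contractions.

We propose *subspace pairwise perturbation* (Section 3). It expands each factor around its projection onto a small subspace, and enlarges the subspace whenever a column is farther than $\eta$ from it. The error is then $O(\eta^2)$ however far the factors move. The difficulty is to show that enlargements are rare even when $\eta$ is far below the step length.

Section 4 proves this by showing that ALS iterates are very close to piecewise polynomial functions of the sweep number. The errors of the algorithm disturb this structure, but they have size $\eta^2$, too small to trigger a test at level $\eta$. Our main result is Theorem 4.7. The appendix gives a lower bound that matches it up to logarithmic factors.

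Several ingredients have precedents. Guido, Kressner and Ricci [7] analyze subspaces of previous solutions for linear systems that are *assumed* to depend analytically on time. Badea and Seifert [8] prove a discrete form of analyticity for products of orthogonal projections, a linear and convex counterpart of our setting. We adapt the nested-domain method for elliptic regularity [9] and a determinant argument for greedy bases [10]. The exponent $3/4$ comes from the same balance between distance and descent as the complexity of cubic regularization [11].

## 2. Background

### 2.1. Notation and Definitions

The input $\mathcal X\in\mathbb R^{s\times\cdots\times s}$ has fixed order $N\ge3$. The mode-$n$ product is $\times_n$. The spectral norm $\|\mathcal X\|_2$ is the maximum of the associated multilinear form on unit vectors, and we scale so that $\|\mathcal X\|_2\le1$. An unmarked norm is Euclidean or Frobenius. Bounding each fiber separately gives

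$$\|\mathcal X\times_{l\ne n}B^{(l)\top}\|\le\prod_{l\ne n}\|B^{(l)}\|.\tag{2.1}$$

For complex matrices the same holds with an extra factor $2^N$. We write $\Delta z_t=z_{t+1}-z_t$ and use exact arithmetic.

### 2.2. CP Decomposition with ALS

For factors $A^{(n)}\in\mathbb R^{s\times R}$ with columns $a_r^{(n)}$, let $[\![A]\!]=\sum_r a^{(1)}_r\circ\cdots\circ a_r^{(N)}$. The objective is

$$f=\tfrac12\|[\![A]\!]\|^2-\langle\mathcal X,[\![A]\!]\rangle+\tfrac\mu2\sum_n\|A^{(n)}\|^2,\qquad\mu\ge0.$$

Ordinary ALS has $\mu=0$. The $n$th gradient is $A^{(n)}\Gamma^{(n)}-M^{(n)}$. Here $\Gamma^{(n)}$ is $\mu I$ plus the Hadamard product of the matrices $A^{(l)\top}A^{(l)}$, $l\neq n$. The matricized tensor times Khatri–Rao product (MTTKRP) $M^{(n)}$ has columns $\mathcal X\times_{l\ne n}a_r^{(l)\top}$.

A sweep solves $A^{(n)}\Gamma^{(n)}=M^{(n)}$ for $n=1,\dots,N$ in turn. The *state* $x_t$ is the tuple of factors after $t$ sweeps.

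### 2.3. Tucker Decomposition with ALS

Now $R<s$, the factors have orthonormal columns, and $f=-\frac12\|\mathcal X\times_1A^{(1)\top}\cdots\times_NA^{(N)\top}\|^2$. The $n$th update forms the tensor times matrix-chain (TTMc)

$$\mathcal Y^{(n)}=\mathcal X\times_{l\ne n}A^{(l)\top}.$$

It then takes the $R$ leading eigenvectors of $W=YY^\top$, where $Y$ is the mode-$n$ unfolding of $\mathcal Y^{(n)}$. Both $f$ and $W$ depend only on the projectors $P^{(l)}=A^{(l)}A^{(l)\top}$. The state $x_t$ is the tuple of these projectors.

### 2.4. Regular Runs

A run is *$\nu$-accurate* if each update is exact for some $\tilde M^{(n)}$ or $\tilde{\mathcal Y}^{(n)}$ within distance $\nu$ of the true MTTKRP or TTMc at the current factors. For $\kappa\ge1$, the run is *$\kappa$-regular* if the following holds at every update.

- **CP:** $\Gamma^{(n)}\succeq I/\kappa$, all factors have norm at most $\kappa$, and $\mu\le\kappa$.
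- **Tucker:** the Gram matrix $\tilde W$ that is used satisfies $\lambda_R(\tilde W)-\lambda_{R+1}(\tilde W)\ge1/\kappa$.

These conditions concern single subproblems. The full Hessian may be singular or indefinite.

Unless stated otherwise, positive constants $c,C$ depend only on $N,R,\kappa$. For fixed $N$, both $C$ and $1/c$ are bounded by polynomials in $R$ and $\kappa$.

## 3. Subspace Pairwise Perturbation Algorithms

### 3.1. Order Three Tensors

Consider the contraction $\mathcal X(\cdot,b,c)$. Suppose we have stored $\mathcal X\times_lU^{(l)\top}$ for orthonormal bases $U^{(2)},U^{(3)}$. Write $b=b_0+db$ and $c=c_0+dc$, where $b_0,c_0$ are the projections onto their ranges. The stored tensors give

$$\mathcal X(\cdot,b_0,c_0)+\mathcal X(\cdot,db,c_0)+\mathcal X(\cdot,b_0,dc),$$

and the error is $\mathcal X(\cdot,db,dc)$. This is the expansion of [1], with a center that moves freely within the subspaces.

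### 3.2. General Algorithm

A *cache* of width $\rho$ serves factors with $\rho$ columns. It holds a matrix $U^{(l)}$ with orthonormal columns for each mode, and the pairwise operators

$$\mathcal O^{(i,n)}=\mathcal X\times_{l\notin\{i,n\}}U^{(l)\top}.$$

Tucker-ALS uses one cache with $\rho=R$. CP-ALS uses $R$ caches with $\rho=1$, the $r$th serving the columns $a_r^{(l)}$. The parameters are a tolerance $0<\eta\le1/2$ and an integer $p\ge1$. The bases are initially empty.

**Algorithm 3.1.** Run ALS with the following changes in each cache.

1. *Refresh.* For each initial factor $A^{(l)}$, and after each update of $A^{(l)}$:
   - If $U^{(l)}$ has at least $3\rho p$ columns, discard all of them and their operator slices.
   - For each column $a$ in turn, compute $w=a-U^{(l)}U^{(l)\top}a$. If $\|w\|>\eta$, perform an *extension*: append $u=w/\|w\|$ to $U^{(l)}$, compute $\mathcal X\times_lu^\top$, and contract the result with the other bases to obtain the new slices.
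2. *Evaluate.* With $B^{(l)}=U^{(l)}U^{(l)\top}A^{(l)}$ and $dA^{(l)}=A^{(l)}-B^{(l)}$, replace the exact contraction by

$$\mathcal X\times_{l\ne n}B^{(l)\top}+\sum_{i\ne n}\mathcal X\times_i dA^{(i)\top}\times_{l\notin\{i,n\}}B^{(l)\top}.\tag{3.1}$$

Only extensions access $\mathcal X$. Each uses one tensor-vector product and costs $O(s^N)$. The initial refreshes, and any single sweep, make at most $NR$ extensions.

Every term of (3.1) is obtained from some $\mathcal O^{(i,n)}$ by using the coefficient matrices $U^{(l)\top}A^{(l)}$. A basis has fewer than $4\rho p$ columns, so this costs $O(s^2\rho^{N-1}p^{N-2})$. Apart from extensions, setting up a sweep therefore costs $O(p^{N-2}s^2R+sR^2)$ for CP and $O(p^{N-2}s^2R^{N-1})$ for Tucker. For constant $p$ these are the orders achieved by PP.

The table summarizes the bounds for fixed $N,R,\kappa$.

| Method | Region | Error | Products with $\mathcal X$ | Other work per sweep |
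|---|---|---|---|---|
| Dimension trees [2, 3] | any | $0$ | $T$ | $s^{N-1}$ |
| PP [1] | $\epsilon$-ball | $\epsilon^2$ | $1$ | $s^2$ |
| Algorithm 3.1 | $\epsilon$-ball | $\delta\le\epsilon^4$ | $(1+\epsilon T)\log^2(1/\delta)$ | $s^2\log^{N-2}(1/\delta)$ |
| Algorithm 3.1 | any | $\delta\le1/(4T)$ | $T^{3/4}\log^2(1/\delta)$ | $s^2\log^{N-2}(1/\delta)$ |

## 4. Error and Cost Analysis

We first bound the error, which requires no regularity. We then prove that alternating iterations are smooth in time, and use this to count extensions.

### 4.1. Approximation Error

**Theorem 4.1.** *If the current columns have norm at most $\alpha$, each mode-$n$ fiber of (3.1) has error at most $\binom{N-1}2\alpha^{N-3}\eta^2\|\mathcal X\|_2$.*

*Proof.* Expand the exact contraction using $A=B+dA$. Group the omitted terms by the first two modes $i<j$ that carry $dA$. Each group sums to one contraction, with $dA$ in modes $i$ and $j$, with $B$ in the other modes below $j$, and with $A$ above $j$. Columns of $dA$ have norm at most $\eta$, and columns of $B$ have norm at most $\alpha$. ∎

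In particular, a $\kappa$-regular run of Algorithm 3.1 is $\nu_0$-accurate, where

$$\nu_0=(NR\kappa)^N\eta^2.$$

For Tucker, [1, Lemma 4.8] gives $\|\mathcal Y^{(n)}\|\ge(R/s)^{N/2}\|\mathcal X\|$ whenever the residual is no larger than that of the interlaced HOSVD. The relative error is then at most $N^2s^{N/2}\eta^2$. The dimension factor can thus be removed by adding $O(\log s)$ to $\log(1/\eta)$.

### 4.2. Smoothness of Alternating Iterations

Let $z=(z^1,\dots,z^N)$ range over a product of Euclidean spaces, and let $\Lambda\ge1$. Suppose that $f$ is holomorphic with $|f|\le\Lambda$ on the complex ball $\|z\|<1/\Lambda$, and real at real points. Split its Hessian at zero as

$$H=L+D+L^\top,$$

with $D$ block diagonal and $L$ strictly block lower triangular. Assume $D\succeq I/\Lambda$. In this subsection constants depend only on $N$ and, polynomially, on $\Lambda$.

The *residual* $e_t$ of a real sequence $z_t$ has blocks

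$$e_t^n=\nabla_nf(z^1_{t+1},\dots,z^n_{t+1},z_t^{n+1},\dots,z_t^N).$$

Write $\hat z_t=(z_t,z_{t+1})$. Taylor expansion gives

$$e_t=\nabla f(0)+(\mathcal Lz)_t+g(\hat z_t),\tag{4.1}$$

where

$$(\mathcal Lz)_t=(L+D)z_{t+1}+L^\top z_t=\tfrac12H(z_t+z_{t+1})+\tfrac12(D+L-L^\top)\Delta z_t.\tag{4.2}$$

By Cauchy's estimates and polarization, $g(v)=\sum_{m\ge2}g_m(v,\dots,v)$ near zero, with $m$-linear maps $g_m$ of norm at most $C^m$.

**Lemma 4.2.** *If $z_b=-z_a$, then*

$$\sum_{a\le t<b}\|\Delta z_t\|^2\le4\Lambda^2\sum_{a\le t<b}\|(\mathcal Lz)_t\|^2.$$

*Proof.* Since $L-L^\top$ is skew-symmetric, (4.2) gives

$$2\langle(\mathcal Lz)_t,\Delta z_t\rangle=z_{t+1}^\top Hz_{t+1}-z_t^\top Hz_t+\Delta z_t^\top D\,\Delta z_t.$$

The terms containing $H$ cancel on summation. Apply Cauchy–Schwarz. ∎

The lemma makes no assumption on the signs of the eigenvalues of $H$. It yields the following pointwise estimate.

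**Lemma 4.3.** *Let $h\ge0$ be an integer and let $z_u$ be given for $t-h\le u\le t+h+2$. Put $a=\max\|z_u\|$ and $\phi=\max_{|u-t|\le h}\|\Delta(\mathcal Lz)_u\|$. Then*

$$\|\Delta\hat z_t\|\le C\Theta,\qquad\text{where }\ \Theta=\frac a{h+1}+h\phi.$$

*Proof.* The claim is trivial for $h<4$. Otherwise let $\ell=\lfloor h/4\rfloor$.

Let $I$ be an integer interval obtained by extending $I'$ by $\ell$ on each side. Take a cutoff $0\le\chi\le1$ that equals one on $I'$, vanishes at the ends of $I$, and has $|\Delta\chi|\le1/\ell$. For any sequence $w$,

$$\mathcal L(\chi w)_u=\chi_u(\mathcal Lw)_u+(\Delta\chi_u)(L+D)w_{u+1}.$$

Lemma 4.2, applied to $\chi w$, therefore gives

$$\sum_{u,u+1\in I'}\|\Delta w_u\|^2\le C\sum_{u,u+1\in I}\|(\mathcal Lw)_u\|^2+C\ell^{-2}\sum_{u\in I}\|w_u\|^2.\tag{4.3}$$

Let $\bar z$ be the mean of all the midpoints $(z_u+z_{u+1})/2$. By (4.2), the mean of $\mathcal Lz$ is $H\bar z+O(a/h)$. Hence $w=z-\bar z$ satisfies $\|w_u\|\le2a$ and $\|(\mathcal Lw)_u\|\le C\Theta$. Taking $I'=[t-2\ell,t+2\ell+1]$ in (4.3), we obtain

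$$\sum_{|u-t|\le2\ell}\|\Delta z_u\|^2\le Ch\Theta^2.$$

Next take $w=\Delta z$ and $I'=[t-\ell,t+\ell]$. Since $\mathcal L$ commutes with $\Delta$,

$$\sum_{t-\ell\le u<t+\ell}\|\Delta^2z_u\|^2\le Ch\phi^2+C\Theta^2/h\le C\Theta^2/h.$$

By the first bound, $\|\Delta z_u\|\le C\Theta$ somewhere in $[t-\ell,t+\ell]$. By the second and Cauchy–Schwarz, $\Delta z$ varies by at most $C\Theta$ on that interval. ∎

**Theorem 4.4.** *There are $c,C$ with the following property. Suppose that $z_0,\dots,z_\tau$ satisfy $\|z_t\|\le c/\tau$ and $\|e_t\|\le\nu\le c/\tau^2$. For any integer $p\ge1$ and any $0<\xi\le1$, the set $\{0,\dots,\tau\}$ can be divided into at most $C\xi^{-1/p}\log(2\tau)$ intervals, on each of which $z_t$ is within $2\Lambda\tau\nu+\xi$ of a polynomial in $t$ of degree less than $p$.*

*Proof.* **Removing the residual.** If $w_\tau=-w_0$, then $2w_t=(w_t-w_0)+(w_t-w_\tau)$. Lemma 4.2 gives

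$$\max_t\|w_t\|\le\tfrac12\sum_t\|\Delta w_t\|\le\Lambda\tau\max_t\|(\mathcal Lw)_t\|.$$

So $\mathcal L$ is injective on such sequences, and bijective by a dimension count. Consider the map

$$w\mapsto\mathcal L^{-1}\bigl(-e-g(\hat z+\hat w)+g(\hat z)\bigr)$$

on the ball $\max_t\|w_t\|\le2\Lambda\tau\nu$. All arguments of $g$ have norm at most $\sigma=5\Lambda c/\tau$, and $g$ is $C\sigma$-Lipschitz there. For small $c$, the map is a $\frac12$-contraction of the ball into itself. Its fixed point gives a sequence $y=z+w$ with

$$\mathcal Ly=-\nabla f(0)-g(\hat y),\qquad\|\hat y_t\|\le\sigma,\qquad\|y_t-z_t\|\le2\Lambda\tau\nu.\tag{4.4}$$

**Bounding higher differences.** For a sequence $v_0,\dots,v_{\tau-1}$ and $0\le t\le\tau-1-k$, put $d(t,k)=\min(t,\tau-1-k-t)$. With $0^0=1$, define

$$[v]_k=\max_t\frac{d(t,k)^k\,\|\Delta^kv_t\|}{k!},\qquad|v|_\theta=\sum_{k=0}^{\tau-1}\theta^k[v]_k.$$

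The discrete Leibniz rule reads

$$\frac{\Delta^kg_m(v,\dots,v)_t}{k!}=\sum_{k_1+\dots+k_m=k}g_m\Bigl(\frac{\Delta^{k_1}v_t}{k_1!},\frac{\Delta^{k_2}v_{t+k_1}}{k_2!},\dots\Bigr).$$

Each difference on the right uses a subinterval of $[t,t+k]$, so its value of $d$ is at least $d(t,k)$. Thus $|g_m(v,\dots,v)|_\theta\le C^m|v|_\theta^m$. Summing over $m$ gives $|g(v)|_\theta\le C|v|_\theta^2$ whenever $|v|_\theta$ is below a small constant.

Suppose $d=d(t,k+1)\ge1$. Apply Lemma 4.3 to $\Delta^ky$ with $h=\lfloor d/(k+2)\rfloor$. By (4.4), the quantities in that lemma satisfy

$$a\le\frac{k!\,[\hat y]_k}{(d-h)^k},\qquad\phi\le\frac{(k+1)!\,[g(\hat y)]_{k+1}}{(d-h)^{k+1}}.$$

We also have $1/(h+1)\le(k+2)/d$, $h\le\tau$, and $(d/(d-h))^{k+1}\le3$. It follows that

$$[\hat y]_{k+1}\le C_1\bigl([\hat y]_k+\tau[g(\hat y)]_{k+1}\bigr),$$

with $C_1\ge1$ independent of $k$. Summing over $k$, as long as $|\hat y|_\theta\le2\sigma$,

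$$|\hat y|_\theta\le\sigma+C_1\theta|\hat y|_\theta+C\tau|\hat y|_\theta^2.$$

Let $\theta_0=1/(4C_1)$. For small $c$, this inequality excludes $|\hat y|_\theta=2\sigma$ for every $\theta\le\theta_0$. The norm is continuous in $\theta$ and is at most $\sigma$ at zero. Hence $|\hat y|_{\theta_0}<2\sigma\le1$, and

$$\|\Delta^py_t\|\le p!\,(\theta_0\,d(t,p))^{-p}.\tag{4.5}$$

**Approximation.** Consider an interval $[t,t+\ell]\subset[0,\tau-1]$ at distance at least $d\geq1$ from both ends. For $0\le j\le\ell$, Newton's formula gives

$$y_{t+j}-\sum_{k<p}\binom jk\Delta^ky_t=\sum_{i=0}^{j-p}\binom{j-1-i}{p-1}\Delta^py_{t+i}.$$

The coefficients on the right sum to $\binom jp\le\ell^p/p!$. By (4.5), the remainder is at most $\xi$ if $\ell\le\theta_0\xi^{1/p}d$.

The points whose distance from the ends lies in $[2^i,2^{i+1})$ can be divided into $C\xi^{-1/p}$ such intervals. There are $O(\log2\tau)$ values of $i$. The points $0,\tau-1,\tau$ are taken as singletons. ∎

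### 4.3. CP-ALS and Tucker-ALS

Fix a small constant $c_0$. Call a stretch of $\tau\ge1$ sweeps *quiet* if $\tau\le c_0\eta^{-1/2}$ and all its states are within $c_0/\tau$ of its starting state.

**Lemma 4.5.** *For sufficiently small $c_0$, every $\kappa$-regular, $\nu_0$-accurate run has the following properties, with $C$ independent of $c_0$.*

*(a) Over any $T$ consecutive sweeps, $\sum_t\|\Delta x_t\|^2\le C(1+T\eta^2)$.*

*(b) A quiet stretch of $\tau$ sweeps can be divided into at most $C\eta^{-2/p}\log(1/\eta)$ intervals. On each interval, for each cache and mode, all columns lie within $C\tau\eta^2$ of one subspace of dimension at most $\rho p$.*

*Proof for CP.* After an update, the block gradient is $\tilde M^{(n)}-M^{(n)}$, of norm at most $\nu_0$. Since $f$ is quadratic in that block,

$$f_{\rm old}-f_{\rm new}\ge\|A^{(n)}_{\rm new}-A^{(n)}_{\rm old}\|^2/(2\kappa)-2\kappa\nu_0.$$

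Summing and using $|f|\le C$ proves (a).

For (b), translate the starting state to zero. By (2.1), the polynomial $f$ is bounded by $C$ on the complex unit ball. The matrices $\Gamma^{(n)}$ at zero differ by at most $Cc_0$ from those used in the first sweep. Hence $D\succeq I/(2\kappa)$.

The residual is at most $C\eta^2\le Cc_0^4/\tau^4$, so Theorem 4.4 applies with $\xi=\eta^2$. Each column is then within $C\tau\eta^2$ of the span of the $p$ coefficients of its approximating polynomial.

*Proof for Tucker.* By (2.1), $\|W\|\le C$ and $\|W-\tilde W\|\le C\eta^2$. As a function of the updated projector, $f=-\frac12\operatorname{tr}(WP)$. If $P'$ is the leading projector of $\tilde W$, expansion in an eigenbasis of $\tilde W$ gives

$$\operatorname{tr}\bigl(\tilde W(P'-P)\bigr)\ge\frac{R-\operatorname{tr}(PP')}\kappa=\frac{\|P'-P\|^2}{2\kappa}.$$

Each update thus decreases $f$ by at least $\|P'-P\|^2/(4\kappa)-C\eta^2$. This proves (a).

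For (b), let $A_0$ be the starting factor of a mode and $P_0$ its projector. Use coordinates $Z\in\mathbb R^{s\times R}$ with $A_0^\top Z=0$, and put

$$A(Z)=(A_0+Z)(I+Z^\top Z)^{-1/2},\qquad P(Z)=A(Z)A(Z)^\top.$$

The singular values of $Z$ are the tangents of the principal angles to $A_0$. Thus every rank-$R$ projector with $\|P-P_0\|\le1/2$ has a coordinate with $\|Z\|\le\|P-P_0\|$. The binomial series shows that $A(Z)$ is holomorphic and bounded by $C$ for complex $\|Z\|<1/2$. By (2.1), the same holds for $f$ and $W$ in these coordinates.

An update maximizes $\operatorname{tr}(\tilde WP(Z))$. The block gradient of $f$ after the update therefore equals that of $-\frac12\operatorname{tr}((W-\tilde W)P(Z))$, and has norm at most $C\eta^2$.

The quadratic part of $P(Z)$ is $ZZ^\top-A_0Z^\top ZA_0^\top$. If $W_0$ is the Gram matrix at the starting state, the diagonal Hessian block is the form

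$$\operatorname{tr}(ZA_0^\top W_0A_0Z^\top)-\operatorname{tr}(Z^\top W_0Z)\ge\gamma(W_0,P_0)\|Z\|^2,$$

where $\gamma(W,P)=\lambda_R(PWP)-\lambda_1((I-P)W(I-P))$. The pair $(\tilde W,P')$ from the first sweep has $\gamma\ge1/\kappa$, and lies within $Cc_0$ of $(W_0,P_0)$. Weyl's inequality gives $D\succeq I/(2\kappa)$.

Theorem 4.4 again applies with $\xi=\eta^2$. Each computed column equals $(A_0+Z_t)v$ for some $\|v\|\le1$. It is therefore within $C\tau\eta^2$ of the span of the columns of the $p$ coefficient matrices that approximate $A_0+Z_t$. ∎

### 4.4. The Number of Extensions

The algorithm does not know the subspaces of Lemma 4.5. The next lemma shows that its greedy choices are enough.

**Lemma 4.6.** *Suppose that $3m$ vectors of norm at most $\kappa$ lie within $\zeta$ of a subspace of dimension at most $m$. If each is farther than $\eta$ from the span of its predecessors, then $\eta^3<3\kappa\zeta^2$.*

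*Proof.* By QR factorization, the product of the singular values of their matrix exceeds $\eta^{3m}$. The squares of the largest $m$ sum to at most $3m\kappa^2$. By Eckart–Young, the squares of the other $2m$ sum to at most $3m\zeta^2$. The arithmetic-geometric mean inequality bounds the product by $(\sqrt3\,\kappa)^m(3\zeta^2/2)^m$. ∎

**Theorem 4.7.** *Along any $T$ consecutive sweeps of a $\kappa$-regular, $\nu_0$-accurate run of CP-ALS or Tucker-ALS, the refresh procedure makes at most*

$$Cp\,\eta^{-2/p}\log(1/\eta)\,\bigl(T^{3/4}+\sqrt\eta\,T\bigr)$$

*extensions. If the states lie in a ball of radius $\epsilon$, then $T^{3/4}$ may be replaced by $1+\epsilon T$.*

*Proof.* Consider one interval from Lemma 4.5(b), one cache and one mode. With $\zeta=C\tau\eta^2$, we have $3\kappa\zeta^2\le Cc_0^2\eta^3\le\eta^3$ for small $c_0$.

A column that triggers an extension stays in the stored subspace until the next discard. By Lemma 4.6, fewer than $3\rho p$ extensions can occur in the interval without an intervening discard. After a discard, the basis cannot reach $3\rho p$ columns again within the interval. There are thus fewer than $6\rho p$ extensions. A whole quiet stretch needs at most

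$$Cp\,\eta^{-2/p}\log(1/\eta)\tag{4.6}$$

extensions. The same bound holds trivially for any single sweep.

For states in an $\epsilon$-ball, let $\tau=\lfloor c_0/(2\epsilon+\sqrt\eta)\rfloor$. If $\tau=0$, the trivial bound $NRT$ suffices. Otherwise the run consists of $\lceil T/\tau\rceil$ quiet stretches, and (4.6) proves the second claim.

For the general bound, let $\tau=\lfloor c_0/(T^{-1/4}+\sqrt\eta)\rfloor$. Again we may assume $\tau\ge1$. By Lemma 4.5(a) and Cauchy–Schwarz, the path length satisfies

$$V=\sum_t\|\Delta x_t\|\le C(\sqrt T+\eta T).$$

Divide the run from left to right. End a stretch when it has $\tau$ sweeps, or when the next sweep would raise its path length above $c_0/\tau$. In the second case, set that next sweep aside on its own. Every nonempty stretch is quiet, and the second case occurs at most $\tau V/c_0$ times. The number of stretches and single sweeps is at most

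$$C(1+T/\tau+\tau V)\le C(T^{3/4}+\sqrt\eta\,T).$$

Multiplying by (4.6) completes the proof. ∎

**Corollary 4.8.** *The following hold for $\kappa$-regular runs of Algorithm 3.1 with $p=\lceil\log(1/\eta)\rceil$.*

1. *For $\eta^2=\delta\le1/(4T)$, every MTTKRP or TTMc has error $O(\delta)$, and there are $O(T^{3/4}\log^2(1/\delta))$ extensions.*
2. *If the states lie in a ball of radius $\epsilon\le1/2$ and $\eta^2=\epsilon^q$ for a fixed $q\ge4$, the error is $O(\epsilon^q)$, and there are $O((1+\epsilon T)\log^2(1/\epsilon))$ extensions.*
3. *If $\|x_t-x_T\|\le K/t$ for $1\le t\le T$ and $\eta\le T^{-2}$, there are $O((1+K)\log(2T)\log^2(1/\eta))$ extensions.*

*Proof.* Here $\eta^{-2/p}\le e^2$. The first two claims follow from Theorems 4.1 and 4.7. For the third, apply the local bound to each window $[2^j,2^{j+1}]$ with $\epsilon=K2^{-j}$. ∎

One can also keep $p$ constant, so that the other work per sweep has the same order as in PP. For fixed $q\ge1$ and $\beta>0$, taking $\eta^2=T^{-q}/4$ and $p>q/\beta$ gives error $O(T^{-q})$ with $O(T^{3/4+\beta})$ extensions.

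For regularized CP, the regularity hypothesis holds automatically. Let $\mu>0$, and let $F_0$ be the initial value of $F=f+\frac12\|\mathcal X\|^2$. Put

$$\kappa=\max\{\mu,\,1/\mu,\,\sqrt{2(F_0+1)/\mu}\}.$$

While $F\le F_0+1$, all factors have norm at most $\kappa$, and an update raises $F$ by at most $\nu_0^2/(2\mu)$. By induction, the run is $\kappa$-regular whenever $\eta$ is small enough that $NT\nu_0^2\le2\mu$.

## 5. Conclusion

Expanding around subspaces separates the accuracy of pairwise perturbation from the distance that the factors travel. On regular runs, any accuracy is reached with $T^{3/4}$ contractions up to logarithmic factors.

As in [1], accuracy refers to each subproblem at the current factors. We do not bound the distance to the exact ALS trajectory, which can be unstable near saddle points. We have not optimized the dependence on $R$ and $\kappa$, and practical speed-ups remain to be measured.

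## Appendix: Optimality of the Exponent

Take $N=3$ and $R=1$. A *$\delta$-evaluator* is a deterministic procedure that accesses $\mathcal X$ only through products $\mathcal X\times_nu^\top$. For every tensor and every sequence of unit factors, it returns the requested TTMc vectors with error at most $\delta\|\mathcal X\|_2$. Its time and memory are unrestricted.

Our cache is an $\eta^2$-evaluator, and Theorem 4.7 bounds its cost on every regular, accurate run. The next theorem matches that bound up to powers of $\log T$. It concerns a given run, and does not exclude a method that uses its own errors to steer ALS onto an easier one.

**Theorem A.1.** *Let $T$ be large and $\delta=\exp(-10\log^2T)$. There are a tensor with $\|\mathcal X\|_2=1$ and a $\delta$-accurate, $O(\log^8T)$-regular run of $T$ Tucker-ALS sweeps on which every $\delta$-evaluator uses $\Omega(T^{3/4}/\log^6T)$ products.*

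The run follows a long curve that oscillates on many scales, in the spirit of Whitney's example [12]. The last step is a resisting-oracle argument [13]. All constants below are absolute.

*Proof.* **The curve.** Let $L=\lceil10\log^2T\rceil$, and let $J$ be the largest power of two not exceeding $T^{3/4}L^{-3}$. Choose $h\in[1/(16T),1/(8T)]$ so that $2\pi/(2J+1)$ is an integer multiple of $6h$.

Let $b(j)$ be the number of ones in the binary expansion of $j$. For $1\le j\le J$, put

$$r_j=\begin{cases}1,&j\le L+1,\\ j^{-1/3},&j>L+1\text{ a power of two},\\ J^{-5b(j)},&\text{otherwise.}\end{cases}$$

Then

$$\omega:=\min_jr_j^2\ge e^{-9\log^2T},\qquad\sum_jr_j^2\le CL,\qquad h\sum_jj^2r_j^2\le CL^{-4}.\tag{A.1}$$

Define $v(t)=(1,(r_j\cos jt,r_j\sin jt)_{j\le J})\in\mathbb R^{2J+1}$. Identify a tensor with the trigonometric polynomial $\Phi(u,u',u'')$ given by its values on $v(u),v(u'),v(u'')$, and write $\|\Phi\|_2$ for its spectral norm. Set

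$$\mathcal R\Phi(u,t)=\Phi(u,t+h,t-h).$$

With $\vartheta=u-t$, we have

$$\langle v(u),v(t+3h)\rangle=1+\sum_jr_j^2\bigl(\cos3jh\,\cos j\vartheta+\sin3jh\,\sin j\vartheta\bigr).\tag{A.2}$$

We construct a symmetric $\Phi$ for which $\mathcal R\Phi$ reproduces (A.2), up to a small change of inner product.

**Cosine terms.** Let $C_j=\cos j(u-u')+\cos j(u-u'')+\cos j(u'-u'')$. Then $\mathcal RC_j=2\cos jh\cos j\vartheta+\cos2jh$. The polynomial

$$\sum_j\frac{r_j^2\cos3jh}{2\cos jh}\,C_j$$

has norm at most $3$, because each of its three parts is a diagonal matrix of norm at most one tensored with a unit vector. Adding a constant of size $O(L)$ reproduces the constant and cosine terms of (A.2).

**Sine terms.** Split each $j\ge2$ as $j=k+l$. Use equal halves if $j$ is a power of two. Otherwise let $k$ be the largest power of two below $j$. Let $S_j$ be half the sum of $\sin(ju-ku'-lu'')$ over the six permutations of the variables. Then

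$$\mathcal RS_j=\cos((k-l)h)\sin j\vartheta-\cos((j+l)h)\sin k\vartheta-\cos((j+k)h)\sin l\vartheta,$$

and $\|S_j\|_2\le C/(r_jr_kr_l)$.

Eliminate the sine terms of (A.2) in the order $j=J,\dots,2$ by subtracting multiples $y_j\mathcal RS_j$. A remainder $y_1\sin\vartheta$ is left. Repeated splitting of an integer $i$ gives a tree of depth $O(\log J)$ in which $j$ occurs at most $i/j$ times. The cosines by which we divide are at least $1-J^2h^2$, so their product along a branch is at least $1/2$. Therefore

$$|y_j|\le\frac{6h}j\sum_{i:\ j\text{ occurs in the tree of }i}i^2r_i^2.$$

In particular, $|y_1|\le CL^{-4}$. For $j\ge2$ there are two cases.

- If $j\le L+1$ or $j$ is a power of two, then $r_jr_kr_l\ge1/j$. By (A.1), $\|y_jS_j\|_2\le CL^{-4}$. There are $O(L)$ such indices.
- Otherwise every $i$ in the sum has $r_i\le r_j$, and $r_kr_l\ge J^{14/3}r_j$. Hence $\|y_jS_j\|_2\le C/J$.

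The total norm of these terms is $O(1)$.

**The remainder.** Let $\chi(t)=1-\sin^{2L}(t/2)/a_L$, where $a_L=4^{-L}\binom{2L}L\ge1/(2L+1)$ is the mean of $\sin^{2L}(t/2)$. Then

$$\chi(t)=\sum_{0<|m|\le L}\chi_me^{\mathrm imt},\qquad|\chi_m|\le1,\qquad|\chi(t)-1|\le(2L+1)4^{-L}\ \text{ for }|t|\le1.$$

We claim that there are real trigonometric polynomials $\Psi$ and $g$, with $\Psi$ symmetric, such that

$$\mathcal R\Psi(u,t)-g(u)-g(t+3h)=y_1\chi(t)\sin(u-t).\tag{A.3}$$

They can be chosen with degree at most $L+1$ in each variable, and with absolute Fourier coefficients summing to $O(L^{-2})$.

To see this, fix $1\le m\le L$ and put $E_j=e^{\mathrm iju+\mathrm i(m-j)t}$ for $-1\le j\le m+1$. For indices in this range with $j+k+l=m$, symmetrizing $e^{\mathrm i(ju+ku'+lu'')}$ and applying $\mathcal R$ gives

$$\cos((k-l)h)E_j+\cos((j-l)h)E_k+\cos((j-k)h)E_l.$$

The choice $g(t)=-e^{\mathrm imt}$ contributes $E_m+e^{3\mathrm imh}E_0$. At $h=0$, these generators are $E_j+E_k+E_l$ and $E_m+E_0$.

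The last generator and the triple $(0,0,m)$ yield $E_0$ and $E_m$. Subtracting the triple $(j,m-j,0)$ from $(j+1,m-j,-1)$ yields

$$E_{j+1}-E_j+E_{-1}-E_0\qquad(0\le j\le m).$$

Averaging over $0\le j<m$ yields $E_{-1}$ with absolute coefficient sum $O(1)$. Induction on $j$ then yields every $E_j$ with absolute coefficient sum $O(m)$.

The generator matrix at $h=0$ thus has a right inverse of $\ell^1$ operator norm $O(m)$. At our value of $h$ the matrix changes by $O(mh)$. Since $L^2h\to0$, it still has such a right inverse. Apply it to $y_1\chi_m(E_1-E_{-1})/(2\mathrm i)$, sum over $m$, and add complex conjugates. The coefficient sum is $O(L^2|y_1|)=O(L^{-2})$, which proves the claim.

**The run.** All frequencies in $\Psi$ and $g$ have weight one. Hence $\|\Psi\|_2=O(1)$, and $g(u)+g(t)=v(u)^\top Gv(t)$ for a symmetric matrix $G$ with $\|G\|_2\le1/2$.

Put $x(t)=(I+G)^{1/2}v(t)$, so that $1\le\|x(t)\|^2\le CL$. Let $\Phi$ be the sum of the constant and cosine terms, $\sum_{j\ge2}y_jS_j$, and $\Psi$. Define the symmetric tensor $\mathcal X_0$ by

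$$\mathcal X_0(x(u),x(u'),x(u''))=\Phi(u,u',u'').$$

Then $\|\mathcal X_0\|_2\le CL$. By (A.2) and (A.3),

$$\mathcal R\Phi(u,t)=\langle x(u),x(t+3h)\rangle+y_1(\chi(t)-1)\sin(u-t).$$

The vectors $x(u)$ span the space, and $\sin(u-t)$ is a linear functional of $x(u)$ of norm at most $\sqrt2$. Consequently,

$$\|\mathcal X_0(\cdot,x(t+h),x(t-h))-x(t+3h)\|\le CL4^{-L}\le\delta/2\qquad(|t|\le1).\tag{A.4}$$

Let $\mathcal X=\mathcal X_0/\|\mathcal X_0\|_2$. Assign the unit vectors $x(2hn)/\|x(2hn)\|$, for $0\le n\le3T+2$, cyclically to the three modes. Normalization divides (A.4) by $\|\mathcal X_0\|_2\|x(t+h)\|\|x(t-h)\|$. This number is at most $CL^2$, and is at least $1/2$ by (A.4). We obtain a $\delta$-accurate run whose right-hand sides have norm at least $cL^{-2}$. The run is therefore $O(L^4)$-regular.

**Counting products.** Let $M=\lfloor J/10\rfloor$ and $t_i=2\pi i/(2J+1)$ for $1\le i\le M$. Each $t_i$ is a multiple of $6h$ and is at most $6hT$. The run thus requests a third-mode TTMc at the normalized pair $x(t_i),x(t_i+2h)$.

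By discrete Fourier orthogonality, each of these two families has Gram matrix at least

$$\tfrac14\omega(2J+1)I\succeq M\omega I.$$

A subspace of dimension at most $Q$ is therefore at distance less than $\sqrt\omega$ from at most $Q$ members of either family. Otherwise some combination of $Q+1$ such members, with unit coefficient vector, would be orthogonal to the subspace and have norm less than $\sqrt{M\omega}$.

Suppose an evaluator makes $Q<M/2$ products. Let $V_n$ be the span of its query vectors in mode $n$. For some $i$, the distances from $x(t_i)$ to $V_1$ and from $x(t_i+2h)$ to $V_2$ are both at least $\sqrt\omega$. Let $u_1,u_2$ be their normalized components orthogonal to $V_1,V_2$, and choose a unit vector $u_3\perp V_3$.

The tensor $\mathcal X+u_1\circ u_2\circ u_3$ has spectral norm at most $2$ and gives the same answer to every query. The evaluator therefore returns the same vector for both tensors. Their TTMc vectors at this pair differ by at least $\omega/(CL)>3\delta$, a contradiction. Hence $Q\ge M/2=\Omega(T^{3/4}/\log^6T)$. ∎
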